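# Stability of Linear Bregman ADMM for Nonconvex and Nonsmooth Problems with Noisy Rank-Deficient Constraints

Claude

*Autonomous unpublished manuscript*

The convergence theory of the linear Bregman ADMM (LBADMM) allows a last matrix without full row rank, under a range condition that arbitrarily small noise can destroy. We determine what the algorithm achieves for the exact problem when the constraint data carry errors bounded by a known small number $\varepsilon$. We assume that the objective terms are bounded below, that a coercivity condition holds, and that the parameters are fixed and satisfy a descent condition. With a computable stopping rule, the unmodified algorithm returns an $O(\varepsilon^{2/3})$-critical point, and the exponent $2/3$ is optimal over all of its iterates. For a fixed semialgebraic or definable problem, the same rule attains $O(\varepsilon)$. Damping the multiplier by $1-\gamma\varepsilon$, with $\gamma$ above an explicit threshold, makes every cluster point $O(\varepsilon)$-critical and gives whole-sequence convergence for definable problems. The threshold is exact when the proximal term of the last block and the penalty parameter are large enough.

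## 1. Introduction

We study the problem

$$\min\ F(u):=\sum_{i=1}^N f_i(x_i)+g(u)\qquad\text{s.t.}\quad Mu:=\sum_{i=1}^N A_ix_i+By=b, \tag{1}$$

where $u=(x,y)=(x_1,\dots,x_N,y)$, $b\in\mathbb R^m$, each $f_i$ is proper and lower semicontinuous, and $g$ has a Lipschitz gradient. No convexity is assumed.

Chao et al. [1] introduced LBADMM for (1) and analyzed it under the range condition

$$\operatorname{Im}B\supseteq\{b\}\cup\operatorname{Im}A_1\cup\dots\cup\operatorname{Im}A_N. \tag{2}$$

They stress that, in contrast to the Bregman ADMM of Wang et al. [2], $B$ need not have full row rank. This is exactly the case in which (2) does not survive perturbation. The equations are then redundant, and noise can turn an identity $0=0$ into an equation such as $\varepsilon(x_1-1)=0$. This is the same spurious constraint for every $\varepsilon>0$, and the limit of any convergent run must satisfy it. We therefore ask: *how accurately does LBADMM, run on noisy constraints, solve the exact problem?*

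Wang et al. [3] and Gonçalves et al. [4] also allowed rank-deficient matrices, with the range condition holding exactly. Boţ and Nguyen [5] assumed surjectivity. Early stopping is classical for ill-posed problems [6], and Jiao et al. [7] developed it for ADMM with convex objectives and a noisy right-hand side. Hajinezhad and Hong [8], Yang et al. [9], and Kong and Monteiro [10] avoided the range condition, for convex nonsmooth terms, by damping the multiplier. Their parameter conditions make the proximal terms grow or the dual step shrink as the damping tends to zero. Moreover, their guarantees concern the problem given to the algorithm, which here is the noisy one. A rank-revealing factorization could remove the spurious equations beforehand, but our concern is the iteration without such preprocessing. We know of no earlier answer to the question above.

Under Assumption 1 below and for small $\varepsilon$, our results are as follows.

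1. With early stopping, LBADMM has accuracy $O(\varepsilon^{2/3})$ (Theorem 1). There are problems on which no iterate is better in order, and on which the error eventually has order one (Theorem 4).
2. For a fixed definable problem, the same stopping rule has accuracy $O(\varepsilon)$ (Theorem 2). Thus the Kurdyka–Łojasiewicz inequality changes the order of the attainable accuracy.
3. Damping by $1-\gamma\varepsilon$, with no change to the other parameters, makes every cluster point $O(\varepsilon)$-critical if $\gamma>\sqrt{\beta/\sigma}$. Here $\beta$ is the penalty and $\sigma$ is the descent constant. For definable problems the run converges (Theorem 3). Under condition (18), convergence can fail for every smaller $\gamma$ (Theorem 5).

Section 2 collects the tools. Section 3 proves the upper bounds, Section 4 proves their sharpness, and Section 5 concludes.

## 2. Preliminaries

We use Euclidean and spectral norms. We write $d(z,S)$ for the distance from $z$ to $S$, $\partial$ for the limiting subdifferential, and
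$$D_\phi(z,z')=\phi(z)-\phi(z')-\langle\nabla\phi(z'),z-z'\rangle$$
for the Bregman distance. For a sequence, $\Delta z_k=z^k-z^{k-1}$. *Definable* means definable in a fixed o-minimal structure on the real field; semialgebraic functions are definable.

**Definition 1.** With $r(u)=Mu-b$, the residual of $w=(u,\lambda)$ for the exact problem is
$$\mathcal R(w)=d\big(M^T\lambda,\partial F(u)\big)+\|r(u)\|.$$
We call $w$ *$\eta$-critical* if $\mathcal R(w)\le\eta$.

**Lemma 1** (see [11, Theorem 14]). *Let $\Phi$ be proper, lower semicontinuous and definable, and let $R>0$, $v\in\mathbb R$. There are $\eta>0$ and a positive, monotone, integrable function $\chi$ on $(0,\eta)$ such that*
$$\chi(|\Phi(z)-v|)\,d(0,\partial\Phi(z))\ge1\quad\text{if }\|z\|\le R\text{ and }0<|\Phi(z)-v|<\eta.$$

Here $\chi$ is the derivative of the desingularizing function, which is monotone near zero because it is definable. The next lemma is a uniform form of the finite-length argument of [12]. Uniform length bounds of this kind were used by Josz [13].

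**Lemma 2.** *Let $\Phi$ be as in Lemma 1 and let $R,c_1,c_2>0$. There is $\Lambda<\infty$, independent of $K$, such that $\sum_{k=1}^Ke_k\le\Lambda$ whenever $\|z^k\|,|\Phi(z^k)|,e_k\in[0,R]$ and*
$$\Phi(z^k)\le\Phi(z^{k-1})-c_1e_k^2\quad(2\le k\le K),\qquad d(0,\partial\Phi(z^k))\le c_2e_k\quad(1\le k\le K).$$

*Proof.* By Lemma 1 and compactness, finitely many points, say $J$ including $\pm R$, divide $[-R,R]$ into open intervals with the following property. There is a positive integrable function $\chi$, monotone on each interval, such that $\chi(\Phi(z))\,d(0,\partial\Phi(z))\ge1$ whenever $\|z\|\le R$ and $\Phi(z)$ lies in one of the intervals.

Consider the indices $k\ge2$ with $e_k>0$. The intervals $I_k=[\Phi(z^k),\Phi(z^{k-1})]$ have nonempty disjoint interiors, so at most $2J$ of them contain a division point. On any other $I_k$, the minimum of $\chi$ is attained at an endpoint. Hence
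$$\int_{I_k}\chi\ge\frac{c_1e_k^2}{c_2(e_k+e_{k-1})},\qquad\text{so}\qquad e_k\le\frac{e_k+e_{k-1}}4+\frac{c_2}{c_1}\int_{I_k}\chi.$$
Summing gives $\frac12\sum e_k\le(2J+1)R+\frac{c_2}{c_1}\int_{-R}^R\chi$. □

**Lemma 3** (see [14, Theorem 2.1.5]). *If $\nabla g$ is $l_g$-Lipschitz, then*
$$g(u')\le g(u)+\langle\nabla g(u),u'-u\rangle+\frac{l_g}2\|u'-u\|^2-\frac{\|l_g(u'-u)-\nabla g(u')+\nabla g(u)\|^2}{4l_g}.$$
*If also $g\ge0$, then $\|\nabla g\|^2\le2l_g\,g$.*

The first inequality is the cited result for the convex function $\frac{l_g}2\|\cdot\|^2-g$. The second follows by taking $u'=u-\nabla g(u)/l_g$.

**Lemma 4.**

*(i) (Assouad [15].) There are integers $d_0,H$ and a map $\Gamma:[0,1]\to\mathbb R^{d_0}$ with $\Gamma(0)=0$ and*
$$|t-t'|^{1/2}\le\|\Gamma(t)-\Gamma(t')\|\le H|t-t'|^{1/2}.$$

*(ii) (Whitney–Glaeser; see [16].) Let $S\subset\mathbb R^d$, $h:S\to\mathbb R$ and $G:S\to\mathbb R^d$ satisfy, for all $z,z'\in S$,*
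$$\|G(z')-G(z)\|\le\eta\|z'-z\|,\qquad|h(z')-h(z)-\langle G(z),z'-z\rangle|\le\eta\|z'-z\|^2.$$
*Then $h$ extends to $\mathbb R^d$ with a $C_d\eta$-Lipschitz gradient that equals $G$ on $S$, where $C_d$ depends only on $d$.*

## 3. Algorithm and Stability

The algorithm receives $\tilde M=[\tilde A_1,\dots,\tilde A_N,\tilde B]$ and $\tilde b$, where
$$\|\tilde M-M\|\le\varepsilon,\qquad\|\tilde b-b\|\le\varepsilon,\qquad\varepsilon>0.$$
Put $\tilde r(u)=\tilde Mu-\tilde b$.

**Algorithm 1.** Choose $\theta\in[0,1)$ and $w^0=(u^0,\lambda^0)$ with $F(u^0)<\infty$. Given $w^k$, let $q_k(u)=\frac\beta2\|\tilde r(u)-(1-\theta)\lambda^k/\beta\|^2$ and compute, with $i=1,\dots,N$ in turn,

$$\begin{aligned}
x_i^{k+1}&\in\arg\min_{x_i}\big\{f_i(x_i)+\langle\nabla_{x_i}g(u^k),x_i\rangle+q_k(x_{<i}^{k+1},x_i,x_{>i}^k,y^k)+D_{\varphi_i}(x_i,x_i^k)\big\},\\
y^{k+1}&\in\arg\min_y\big\{g(x^{k+1},y)+q_k(x^{k+1},y)+D_\phi(y,y^k)\big\},\\
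\lambda^{k+1}&=(1-\theta)\lambda^k-\beta\tilde r(u^{k+1}).
\end{aligned}$$

For $\theta=0$ this is LBADMM on the noisy data. The damping is of the type used in [8–10].

**Assumption 1.**

(i) $f_i\ge0$, $g\ge0$, $\nabla g$ is $l_g$-Lipschitz with $l_g>0$, and $F+\|r\|^2$ is coercive.

(ii) $B\ne0$ and (2) holds. We denote the smallest positive singular value of $B$ by $1/\mu$.

(iii) The kernels $\varphi_i$ are $\delta$-strongly convex with $\delta>l_g$ and have Lipschitz gradients. The kernel $\phi$ is $\delta_\phi$-strongly convex with an $l_\phi$-Lipschitz gradient.

(iv) $\beta>0$ and $\sigma:=\max\{\sigma_3,\sigma_4\}>0$, where
$$\sigma_3=\min\Big\{\frac{\delta_\phi}2-\frac{3\mu^2(2l_\phi^2+l_g^2)}\beta,\ \frac{\delta-l_g}2-\frac{3\mu^2l_g^2}\beta\Big\},\qquad
\sigma_4=\min\Big\{\frac{\delta_\phi}2-\frac{4\mu^2(2l_\phi^2+l_g^2)}\beta,\ \frac{\delta-l_g}2\Big\}.$$

*Remark 1.* Nonnegativity is a normalization of boundedness below. The condition $\sigma_3>0$ is the parameter condition of [1], and $\sigma_4$ is included to obtain the exact damping threshold. We do not assume that the iterates are bounded.

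Assumption 1 is in force throughout this section. Unless stated otherwise, constants $C$ and smallness requirements depend only on $N,\beta,\mu,l_g$, the moduli of the kernels, and upper bounds for

$$\|M\|,\quad\|b\|,\quad\|w^0\|,\quad F(u^0),\quad t\mapsto\sup\{\|u\|:F(u)+\|r(u)\|^2\le t\}. \tag{3}$$

All subproblems are coercive, and their minimizers may be chosen arbitrarily.

Let $P$ be the orthogonal projection onto $\operatorname{Im}B$, and set
$$Q=I-P,\qquad p^k=P\lambda^k,\qquad\nu^k=Q\lambda^k,\qquad s_k=\|\Delta w_k\|,\qquad\kappa=(1-\mu\varepsilon)^{-2}.$$
By (2), $QM=0$ and $Qb=0$. Therefore

$$\|Q\tilde M\|\le\varepsilon,\qquad\|Q\tilde r(u)\|\le\varepsilon(1+\|u\|),\qquad\nu^{k+1}=(1-\theta)\nu^k-\beta Q\tilde r(u^{k+1}). \tag{4}$$

Fix $a\in\{3,4\}$ with $\sigma=\sigma_a$, and let $\tilde\sigma$ be $\sigma_a$ with $\mu^2$ replaced by $\kappa\mu^2$. Then $\tilde\sigma\to\sigma$ as $\varepsilon\to0$. Since $\delta_\phi\le l_\phi$, (iv) implies $\beta>12\sqrt2\,\mu^2l_g>16\mu^2l_g$. We always take $\varepsilon\le1$ so small that
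$$\mu\varepsilon\le\tfrac12,\qquad\tilde\sigma\ge\sigma/2,\qquad\beta\ge16\kappa\mu^2l_g.$$

The first lemma shows which part of the multiplier the primal variables still control.

**Lemma 5.** *For $k\ge1$, let $v^k=\nabla_yg(u^k)+\nabla\phi(y^k)-\nabla\phi(y^{k-1})$. Then*

$$\|\Delta\lambda_{k+1}\|^2\le\kappa\big(\mu^2\|\Delta v_{k+1}\|^2+\|\Delta\nu_{k+1}\|^2\big), \tag{5}$$

$$\|p^k\|^2\le3\kappa\mu^2\big(2l_gF(u^k)+l_\phi^2\|\Delta y_k\|^2+\varepsilon^2\|\nu^k\|^2\big), \tag{6}$$

$$d\big(\tilde M^T\lambda^k,\partial F(u^k)\big)\le C\|\Delta u_k\|, \tag{7}$$

$$\mathcal R(w^k)\le Cs_k+\varepsilon\big(1+\|u^k\|+\|\lambda^k\|\big)+\theta\|\lambda^{k-1}\|/\beta. \tag{8}$$

*Proof.* Since $\nabla q_{k-1}(u^k)=-\tilde M^T\lambda^k$, optimality in $y$ gives $\tilde B^T\lambda^k=v^k$. For every $\xi\in\mathbb R^m$,
$$\|P\xi\|\le\mu\|B^T\xi\|\le\mu\|\tilde B^T\xi\|+\mu\varepsilon\|\xi\|.$$
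It follows that
$$(1-\mu\varepsilon)\|\xi\|\le\big(\mu^2\|\tilde B^T\xi\|^2+\|Q\xi\|^2\big)^{1/2},\qquad(1-\mu\varepsilon)\|P\xi\|\le\mu\big(\|\tilde B^T\xi\|+\varepsilon\|Q\xi\|\big).$$
The first inequality with $\xi=\Delta\lambda_{k+1}$ gives (5). The second with $\xi=\lambda^k$, together with Lemma 3, gives (6).

In the optimality condition for $x_i^k$, the Lipschitz maps $\nabla g$ and $\nabla q_{k-1}$ are evaluated within distance $\|\Delta u_k\|$ of $u^k$. The kernel term has norm at most $C\|\Delta u_k\|$. Since $\partial F=\big(\prod_i\partial f_i\times\{0\}\big)+\nabla g$, this proves (7). Finally, (8) follows from (7) and $\beta\tilde r(u^k)=-\Delta\lambda_k-\theta\lambda^{k-1}$. □

We combine the potential of [1] with the correction for damping used in [8, 9]. With $c_\phi=a\mu^2l_\phi^2/\beta$, define
$$\Psi(u,\lambda,\hat y)=F(u)-(1-\theta)\langle\lambda,\tilde r(u)\rangle+\frac\beta2\|\tilde r(u)\|^2-\frac{\theta(1-\theta)}{2\beta}\|\lambda\|^2+\kappa c_\phi\|y-\hat y\|^2,$$
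and write $\Psi_k=\Psi(u^k,\lambda^k,y^{k-1})$.

**Lemma 6.** *The quantities $\|w^1\|$, $F(u^1)$ and $\Psi_1$ are at most $C$. For $k\ge1$,*

$$\Psi_{k+1}\le\Psi_k-\tilde\sigma\|\Delta u_{k+1}\|^2-\frac\theta\beta\|\Delta\lambda_{k+1}\|^2+\frac\kappa\beta\|\Delta\nu_{k+1}\|^2, \tag{9}$$

$$\Psi_k\ge\frac{F(u^k)}2+\frac\beta8\|r(u^k)\|^2-C\Big[\varepsilon\|\nu^k\|(1+\|u^k\|)+(\theta+\varepsilon^2)\|\nu^k\|^2+\varepsilon^2(1+\|u^k\|)^2\Big]. \tag{10}$$

*Proof.* Put $G=\nabla_yg(x^{k+1},y^k)-\nabla_yg(u^k)$. Compare each minimizer with the previous value of its block, add the inequalities, and apply Lemma 3 with $u'=(x^{k+1},y^k)$. This gives
$$(F+q_k)(u^{k+1})\le(F+q_k)(u^k)-\frac{\delta-l_g}2\|\Delta x_{k+1}\|^2-\frac{\delta_\phi}2\|\Delta y_{k+1}\|^2-\frac{\|G\|^2}{4l_g}.$$
Since $F,q_0\ge0$, the case $k=0$ proves the first assertion.

Because $\beta\tilde r(u^{k+1})=-\Delta\lambda_{k+1}-\theta\lambda^k$, the multiplier update increases $\Psi$ by
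$$\frac{(1-\theta)(1-\theta/2)}\beta\|\Delta\lambda_{k+1}\|^2\le\frac1\beta\|\Delta\lambda_{k+1}\|^2-\frac\theta\beta\|\Delta\lambda_{k+1}\|^2.$$
We bound the first term on the right by (5). For $a=3$ and $a=4$, respectively, we then use

$$\begin{aligned}
\|\Delta v_{k+1}\|^2&\le3\big(l_g^2\|\Delta u_{k+1}\|^2+l_\phi^2\|\Delta y_{k+1}\|^2+l_\phi^2\|\Delta y_k\|^2\big),\\
\|\Delta v_{k+1}\|^2&\le4\big(\|G\|^2+(l_g^2+l_\phi^2)\|\Delta y_{k+1}\|^2+l_\phi^2\|\Delta y_k\|^2\big).
\end{aligned} \tag{11}$$

The terms in $\|\Delta y_k\|^2$ cancel against the last term of $\Psi_k$. The terms in $\|G\|^2$ have a nonpositive sum because $4\kappa\mu^2/\beta\le1/(4l_g)$. What remains is (9).

For (10), split $\lambda^k=p^k+\nu^k$. Young's inequality and (4) give
$$\Psi_k\ge F(u^k)+\frac\beta4\|\tilde r(u^k)\|^2-\frac{\|p^k\|^2+\theta\|\nu^k\|^2}\beta-\varepsilon\|\nu^k\|(1+\|u^k\|)+\kappa c_\phi\|\Delta y_k\|^2.$$
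Now use (6), the bound $6\kappa\mu^2l_g/\beta\le\frac12$, and $\|\tilde r(u)\|^2\ge\frac12\|r(u)\|^2-\varepsilon^2(1+\|u\|)^2$. □

The next lemma bounds the undamped run up to time of order $\varepsilon^{-2}$, and the damped run for all time.

**Lemma 7.**

*(i) There is $c_0>0$ such that, for $\theta=0$, small $\varepsilon$ and $1\le k\le c_0\varepsilon^{-2}$,*
$$\|u^k\|+F(u^k)+\sum_{j=1}^ks_j^2\le C,\qquad\|\lambda^k\|\le C(1+k\varepsilon).$$

*(ii) Let $\gamma>\sqrt{\beta/\sigma}$. There are $\theta_0>0$ and $C$, depending also on $\gamma$, such that for $\gamma\varepsilon\le\theta\le\theta_0$ and all $k\ge1$,*
$$\|w^k\|+F(u^k)+\sum_{j=1}^ks_j^2\le C.$$

*Proof.* Let $U_k=1+\max_{j\le k}\|u^j\|$. We first show that in both cases

$$\sigma'\sum_{j=2}^k\|\Delta u_j\|^2+\frac{F(u^k)}2+\frac\beta8\|r(u^k)\|^2\le C_0+\omega U_k^2, \tag{12}$$

where $\sigma',C_0>0$ are constants and $\omega$ can be made arbitrarily small.

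In case (i), take $c_0\le1$. By (4),
$$\sum_{j\le k}\|\Delta\nu_j\|^2\le\beta^2c_0U_k^2,\qquad\|\nu^k\|\le\|\lambda^0\|+\beta k\varepsilon U_k.$$
Summing (9) and using (10) gives (12) with $\sigma'=\sigma/2$ and $\omega=C(\varepsilon+c_0)$.

In case (ii), (4) gives $\|\nu^k\|\le\|\lambda^0\|+\beta U_k/\gamma$ and $\|\Delta\nu_1\|\le C\theta$. It also gives
$$\Delta\nu_{k+1}=(1-\theta)\Delta\nu_k-\beta Q\tilde M\Delta u_{k+1}.$$
By convexity of the square, $\|\Delta\nu_{k+1}\|^2\le(1-\theta)\|\Delta\nu_k\|^2+\beta^2\varepsilon^2\theta^{-1}\|\Delta u_{k+1}\|^2$. Hence

$$\|\Delta\nu_{k+1}\|^2\le\frac{1-\theta}\theta\big(\|\Delta\nu_k\|^2-\|\Delta\nu_{k+1}\|^2\big)+\frac{\beta^2}{\gamma^2}\|\Delta u_{k+1}\|^2. \tag{13}$$

Put $\Theta_k=\Psi_k+\frac{\kappa(1-\theta)}{\beta\theta}\|\Delta\nu_k\|^2$ and $\sigma'=\frac12(\sigma-\beta/\gamma^2)>0$. For small $\theta_0$, we have $\tilde\sigma-\kappa\beta/\gamma^2\ge\sigma'$. Then (9) and (13) yield

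$$\Theta_{k+1}\le\Theta_k-\sigma'\|\Delta u_{k+1}\|^2-\frac\theta\beta\|\Delta\lambda_{k+1}\|^2. \tag{14}$$

Since $\Theta_1\le C$ and $\Theta_k\ge\Psi_k$, (10) gives (12) with $\omega=C\theta_0$.

By coercivity, there is a constant $R\ge U_1$ such that $\frac12F(u)+\frac\beta8\|r(u)\|^2\le C_0+1$ implies $1+\|u\|\le R$. Arrange that $\omega\le\min\{1/(2R^2),\sigma'/2\}$. If $k\ge2$ and $U_{k-1}\le R$, then
$$\omega U_k^2\le\omega(R+\|\Delta u_k\|)^2\le1+\sigma'\|\Delta u_k\|^2,$$
so (12) gives $U_k\le R$. By induction, $U_k\le R$ throughout the stated range.

Now (12) bounds $F(u^k)$ and $\sum\|\Delta u_j\|^2$, and (6) bounds $p^k$. The estimates above give the required bound on $\nu^k$ and also bound $\sum\|\Delta\nu_j\|^2$. Finally, (5) and (11) bound $\sum\|\Delta\lambda_j\|^2$. □

For the undamped algorithm we use a rule that needs only $\varepsilon$.

**Stopping rule.** Give $w^k$ the score $S_k=s_k+k\varepsilon^2$. Stop at the first $K$ with $K\varepsilon^2\ge\min_{1\le k\le K}S_k$, and return an iterate $w^{\rm out}$ attaining this minimum.

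**Theorem 1.** *Suppose that Assumption 1 holds, $\theta=0$ and $\varepsilon$ is small. For $1\le K\le c_0\varepsilon^{-2}$,*
$$\Big(\frac1K\sum_{k=1}^K\mathcal R(w^k)^2\Big)^{1/2}\le C\big(K^{-1/2}+K\varepsilon^2\big).$$
*The stopping rule terminates within $C\varepsilon^{-4/3}$ iterations, and $\mathcal R(w^{\rm out})\le C\varepsilon^{2/3}$.*

*Proof.* By (8) and Lemma 7(i),

$$\mathcal R(w^k)\le C(S_k+\varepsilon)\qquad(1\le k\le c_0\varepsilon^{-2}). \tag{15}$$

The first claim follows from $\sum_{k\le K}s_k^2\le C$ and $\varepsilon\le K^{-1/2}$.

Let $S^*=\min_{k\ge1}S_k$, which exists because $S_k\to\infty$. Every minimizing index is at most $S^*/\varepsilon^2$, so the rule stops by iteration $\lceil S^*/\varepsilon^2\rceil$. Its output has score $S^*$, since all later scores are larger. Taking $K=\lceil\varepsilon^{-4/3}\rceil$ in Lemma 7(i) gives
$$S^*\le CK^{-1/2}+K\varepsilon^2\le C\varepsilon^{2/3}.$$
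For small $\varepsilon$, the output therefore lies in the range of (15), and the claims follow. □

**Theorem 2.** *Suppose in addition that $f_1,\dots,f_N$ and $g$ are definable. There is a constant $C'$, depending on the exact problem, the parameters and $w^0$ but not on the noise, such that for all small $\varepsilon$ the same rule terminates within $C'/\varepsilon$ iterations and*
$$\mathcal R(w^{\rm out})\le C'\varepsilon.$$

*Proof.* By the preceding proof, it suffices to show that $S^*=O(\varepsilon)$. Let $K=\lceil1/\varepsilon\rceil$ and $z^k=(u^k,\lambda^k,y^{k-1})$. For $k\le K$, Lemma 7(i) bounds $z^k$ and $F(u^k)$ independently of the noise, and (4) gives $\|\Delta\nu_k\|\le C\varepsilon$.

Consider the definable function
$$\Phi(u,\lambda,\hat y)=F(u)-\langle\lambda,r(u)\rangle+\frac\beta2\|r(u)\|^2+\Big(c_\phi+\frac\sigma4\Big)\|y-\hat y\|^2,$$
which does not depend on the noise. For $2\le k\le K$, put $e_k=\|\Delta z_k\|\ge s_k$. By (5) and (11),
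$$e_k^2\le C\big(\|\Delta u_k\|^2+\|\Delta y_{k-1}\|^2+\varepsilon^2\big).$$
By (9), the function $\Psi+\frac\sigma4\|y-\hat y\|^2$ decreases from $z^{k-1}$ to $z^k$ by at least
$$\frac\sigma4\big(\|\Delta u_k\|^2+\|\Delta y_{k-1}\|^2\big)-C\varepsilon^2.$$
This function differs from $\Phi$ by a quadratic polynomial whose gradient has norm at most $C\varepsilon$ on a fixed ball containing all the $z^k$. Young's inequality and (15) therefore give positive constants $c_1,c_2,C_1$ with
$$\Phi(z^k)\le\Phi(z^{k-1})-2c_1e_k^2+C_1\varepsilon^2,\qquad d(0,\partial\Phi(z^k))\le\frac{c_2}2(e_k+\varepsilon).$$

Let $\tau\ge\max\{1,\sqrt{C_1/c_1}\}$, and suppose that $s_k\ge\tau\varepsilon$ for all $2\le k\le K$. The error terms can then be absorbed, and Lemma 2 applies to $z^2,\dots,z^K$. It gives $(K-1)\tau\varepsilon\le\Lambda$, with $\Lambda$ independent of $\tau$ and the noise. For $\varepsilon\le\frac12$, this is impossible once $\tau>2\Lambda$. Fixing such a $\tau$, we obtain $S^*\le\tau\varepsilon+K\varepsilon^2=O(\varepsilon)$. □

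*Remark 2.* No method can guarantee a better order than $\varepsilon$. For a unit vector $e\in\operatorname{Im}B$, the exact right-hand sides $b\pm\varepsilon e$ are both compatible with the data $(M,b)$. Every point violates one of these two systems by at least $\varepsilon$.

We now show that slight damping removes the need to stop.

**Theorem 3.** *Suppose that Assumption 1 holds, $\gamma>\sqrt{\beta/\sigma}$ and $\gamma\varepsilon\le\theta\le\theta_0$, with $\theta_0$ from Lemma 7. Then, with $C$ depending also on $\gamma$:*

*(i) $\{w^k\}$ is bounded, $\sum_ks_k^2\le C$, and $\mathcal R(w^k)\le C(s_k+\theta)$ for all $k\ge1$;*

*(ii) every cluster point is $C\theta$-critical;*

*(iii) if $f_1,\dots,f_N$ and $g$ are definable, then $\sum_ks_k<\infty$, and $\{w^k\}$ converges.*

*In particular, $\theta=\gamma\varepsilon$ gives accuracy $O(\varepsilon)$ without any definability assumption.*

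*Proof.* (i) This follows from Lemma 7(ii) and (8).

(ii) Let $w^{k_j}\to w^*$. Since $s_k\to0$, also $w^{k_j-1}\to w^*$. Comparing $x_i^{k_j}$ with $x_i^*$ in its subproblem gives $\limsup_jf_i(x_i^{k_j})\le f_i(x_i^*)$. By lower semicontinuity, $F(u^{k_j})\to F(u^*)$. Passing to the limit in (7) and in the multiplier update yields
$$\tilde M^T\lambda^*\in\partial F(u^*),\qquad\beta\tilde r(u^*)=-\theta\lambda^*.$$
Since $\|w^*\|\le C$, we obtain $\mathcal R(w^*)\le C\theta$.

(iii) The number $\Theta_k$ is the value of the definable function $\Psi(u,\lambda,\hat y)+\frac{\kappa(1-\theta)}{\beta\theta}\|\zeta\|^2$ at $(w^k,y^{k-1},\Delta\nu_k)$. These points and values are bounded. The multiplier update gives
$$\beta\tilde r(u^k)-(1-\theta)\lambda^k=-\lambda^k-(1-\theta)\Delta\lambda_k,\qquad\nabla_\lambda\Psi(w^k,y^{k-1})=\frac{(1-\theta)^2}\beta\Delta\lambda_k.$$
Together with (7), this shows that the distance from zero to the subdifferential at that point is at most $Cs_k/\theta$. By (14), the decrease at step $k\ge2$ is at least $\min\{\sigma',\theta/\beta\}s_k^2$. Lemma 2 gives $\sum s_k<\infty$. □

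## 4. Sharpness Results

In all examples, $y\in\mathbb R$, $A_i=0$, $b=0$ and $B=(1,0,\dots,0)^T$, so $\mu=1$. Up to an orthogonal change of rows, the exact system consists of copies of the equation $y=0$. We take $\varphi_i=\frac\delta2\|\cdot\|^2$, and fix any $\delta,\phi,\beta$ satisfying Assumption 1(iii)–(iv).

We first construct a coercive function on which gradient descent is slow. The prescription of slow iterates follows Cartis et al. [17]. To keep them bounded, we place them along a fractal curve, in the spirit of Whitney [18].

**Lemma 8.** *Let $\delta>1$. There are $d\in\mathbb N$, $\rho\in(0,1)$ and $c,C>0$, depending only on $\delta$, with the following property. Suppose that $\alpha_k>0$, $\sum_{k\ge0}\alpha_k^2\le1$ and $1-\rho\le\alpha_{k+1}/\alpha_k\le1$. Then there are $h:\mathbb R^d\to\mathbb R$ with $1$-Lipschitz gradient and a point $z^0$ such that $h\ge\|\cdot\|^2/8$, $h(z^0)\le C$, and the sequence $z^{k+1}=z^k-\nabla h(z^k)/\delta$ satisfies*
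$$\|\nabla h(z^k)\|\ge c\,\alpha_k\qquad(k\ge0).$$

*Proof.* Take $\Gamma,H$ from Lemma 4, and let $J=64H^2$. Let $n\ge2J$ be an integer, to be chosen later, and let $\rho=n^{-2}$. Put $t_k=\sum_{j\ge k}\alpha_j^2$ and
$$z^k=\Big(\frac1n\sum_{j=0}^{n-1}\Gamma(t_{k+j}),\ \sqrt n\,\alpha_ke^{\mathrm i\pi k/(Jn)}\Big)\in\mathbb R^{d_0}\times\mathbb C,\qquad V_k=z^{k+1}-z^k.$$
The first component of $V_k$ is $(\Gamma(t_{k+n})-\Gamma(t_k))/n$. Lemma 4(i) and $|\alpha_{k+1}-\alpha_k|\le\alpha_k/n^2$ give

$$\|V_k\|\le C\alpha_k/\sqrt n,\qquad\|V_{k+1}-V_k\|\le C\alpha_k/n. \tag{16}$$

Until $n$ is chosen, $C$ denotes absolute constants. Also, $\alpha_{k+Jn}\ge\alpha_k/2$.

Prescribe the gradient $G_k=-\delta V_k$ and the value $h_k=\delta\sum_{j\ge k}\|V_j\|^2$ at $z^k$. We verify the conditions of Lemma 4(ii) for $j>k$, writing $D=\|z^j-z^k\|$.

*Case 1: $j-k\le Jn$.* The second components have modulus at least $\sqrt n\,\alpha_k/2$, and the angle between them is $\pi(j-k)/(Jn)\le\pi$. Therefore

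$$D\ge\frac{(j-k)\alpha_k}{J\sqrt n}. \tag{17}$$

By (16), $\|G_j-G_k\|\le C\delta D/\sqrt n$, and
$$|h_j-h_k-\langle G_k,z^j-z^k\rangle|=\delta\Big|\sum_{i=k}^{j-1}\langle V_k-V_i,V_i\rangle\Big|\le\frac{C\delta(j-k)^2\alpha_k^2}{n^{3/2}}\le\frac{C\delta D^2}{\sqrt n}.$$

*Case 2: $j-k>Jn$.* Here $T:=t_k-t_j\ge Jn\alpha_k^2/4$. The first components of $z^k$ and $z^j$ lie within $H\sqrt n\,\alpha_k\le\sqrt T/4$ of $\Gamma(t_k)$ and $\Gamma(t_j)$, respectively. Thus $D\ge\sqrt T/2$, and (16) gives
$$\|G_k\|+\|G_j\|\le C\delta D/n,\qquad|h_j-h_k|\le C\delta T/n\le C\delta D^2/n.$$

The remainder estimate with $j$ and $k$ exchanged follows from the triangle inequality. Hence Lemma 4(ii) applies with $\eta=C\delta/\sqrt n$. Choose $n$, depending only on $\delta$, so that the extension $\bar h$ has a $\frac18$-Lipschitz gradient.

All $z^k$ lie in the ball $\mathcal B$ of radius $H+\sqrt n$ about the origin. Set
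$$h=\bar h+\tfrac14d(\cdot,\mathcal B)^2+C_1.$$
Since $\bar h(z)\ge-\|G_0\|\|z-z^0\|-\frac1{16}\|z-z^0\|^2$, a constant $C_1$ depending only on $\delta$ ensures $h\ge\|\cdot\|^2/8$. The gradient of $h$ is $1$-Lipschitz and $\nabla h(z^k)=-\delta V_k$. Finally, (17) with $j=k+1$ gives the lower bound. □

The next theorem shows that no stopping rule improves the exponent in Theorem 1, and that Theorem 2 fails without its extra hypothesis.

**Theorem 4.** *Let $l_g=1$ and $\theta=0$. There is $c>0$ such that the following statements hold.*

*(i) For every small $\varepsilon$, there are a problem satisfying Assumption 1, a starting point and noise of size $\varepsilon$ such that*
$$\mathcal R(u^k,\lambda)\ge c\,\varepsilon^{2/3}\quad\text{for all }k\ge0\text{ and all }\lambda.$$
*The dimension and the bounds in (3) are independent of $\varepsilon$.*

*(ii) There are a single problem satisfying Assumption 1 and a single starting point such that, for every small $\varepsilon$, some noise of size $\varepsilon$ gives*
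$$\mathcal R(u^k,\lambda)\ge c\Big(\frac\varepsilon{\ln(1/\varepsilon)}\Big)^{2/3}\quad\text{for all }k\ge0\text{ and all }\lambda.$$

*In both cases, $\liminf_k\inf_\lambda\mathcal R(u^k,\lambda)\ge1$.*

*Proof.* Take $m=2$, $x_1=z\in\mathbb R^d$, $x_2=\xi\in\mathbb R$, $f_1=f_2=0$ and $g=h(z)+\xi^2/2$, with $h$ from Lemma 8. Then $F+\|r\|^2\ge\|u\|^2/8$. Let the noise replace the second equation $0=0$ by $\varepsilon\xi=\varepsilon$. Start at $u^0=(z^0,0,0)$ and $\lambda^0=0$.

The $z$-block performs the gradient iteration of Lemma 8, and $y^k=0$. Identifying $\nu^k$ with the second component of $\lambda^k$, we have
$$\xi^k+\delta(\xi^{k+1}-\xi^k)=\varepsilon\nu^{k+1},\qquad\nu^{k+1}=\nu^k+\beta\varepsilon(1-\xi^{k+1}).$$
Put $\tau=\beta\varepsilon^2$ and $\xi^{-1}=0$. Eliminating $\nu$ shows that $1-\xi^k$ satisfies the linear recurrence with characteristic polynomial
$$(\delta+\tau)t^2-(2\delta-1)t+(\delta-1).$$
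For small $\tau$, its roots satisfy $0<t_-<t_+<1$ and $t_+=1-\tau+O(\tau^2)$. Hence $\xi^k\to1$. Since $\Delta\xi_0=0$ and $\Delta\xi_1=\tau/(\delta+\tau)$, for $k\ge1$ we have
$$\Delta\xi_k=\frac\tau{\delta+\tau}\cdot\frac{t_+^k-t_-^k}{t_+-t_-}\ge\frac{\tau(1-2\tau)^{k-1}}{\delta+\tau}.$$
Summing gives $\xi^k\ge c\min\{k\varepsilon^2,1\}$. Because $A_1$ and $A_2$ vanish, every $\lambda$ satisfies
$$\mathcal R(u^k,\lambda)\ge\max\{\|\nabla h(z^k)\|,|\xi^k|\}\ge c\max\big\{\alpha_k,\min\{k\varepsilon^2,1\}\big\}.$$
The first inequality and $\xi^k\to1$ prove the last assertion of the theorem.

For (i), choose $K=\varepsilon^{-4/3}$ and $\alpha_k=K^{-1/2}(1-1/K)^k$. For (ii), choose a large fixed $k_0$ and
$$\alpha_k=\frac1{\sqrt{k+k_0}\,\ln(k+k_0)},\qquad K=\varepsilon^{-4/3}\big(\ln(1/\varepsilon)\big)^{-2/3}.$$
Both sequences satisfy the hypotheses of Lemma 8. In each case, use the bound by $\alpha_k$ for $k\le K$ and the bound by $\min\{k\varepsilon^2,1\}$ for $k>K$. □

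We turn to the damping threshold. Suppose that

$$\delta_\phi-\frac{8\mu^2(2l_\phi^2+l_g^2)}\beta\ge\delta-l_g, \tag{18}$$

which holds for all large $\beta$ if $\delta_\phi>\delta-l_g$. Then $\sigma=(\delta-l_g)/2$, and the threshold in Theorem 3 equals
$$\gamma_*=\sqrt{\frac{2\beta}{\delta-l_g}}.$$
Part (i) below shows that this constant is exact. Part (ii) shows that damping of order $\varepsilon$ is needed even on one fixed smooth problem, from almost every starting point.

**Theorem 5.**

*(i) Let $0<\gamma<\gamma_*$. For every small $\varepsilon$ and every $\theta\in[0,\gamma\varepsilon]$, there are a semialgebraic problem satisfying Assumption 1, noise of size $\varepsilon$ and a starting point for which the run is periodic and nonconstant. The bounds in (3) are independent of $\varepsilon$ and $\theta$.*

*(ii) Let $l_g=1$. There is one semialgebraic problem with $f_1=0$ satisfying Assumption 1, and for each $\varepsilon$ noise of size $\varepsilon$, with the following properties. If $0<\gamma<\sqrt{\beta/\delta}$, $\varepsilon$ is small and $\theta\le\gamma\varepsilon$, then $\{u^k\}$ fails to converge for almost every $w^0$. For any $\theta$, a convergent $\{u^k\}$ has a limit with $\|r(u^*)\|=\theta/(\beta+\theta)$.*

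*Proof.* In both parts, $m=3$, $N=1$ and $x_1=z\in\mathbb R^2\cong\mathbb C$. The noise replaces the two zero equations by $\varepsilon z=0$. We identify $\nu^k$ with the last two components of $\lambda^k$, so that
$$\nu^{k+1}=(1-\theta)\nu^k-\beta\varepsilon z^{k+1}.$$

(i) Fix $\gamma_1$ with $\max\{\gamma,\gamma_*/\sqrt3\}<\gamma_1<\gamma_*$. Set
$$n=\Big\lceil2\pi\big/\sqrt{\gamma_1^2\varepsilon^2-\theta^2}\Big\rceil,\qquad\omega=2\pi/n.$$
Let $f_1$ be the indicator function of the $n$th roots of unity, and let $g=\frac{l_g}2|z|^2$. The $z$-update selects the root of unity having the largest inner product with $(\delta-l_g)z^k+\varepsilon(1-\theta)\nu^k$.

Consider
$$z^k=e^{\mathrm ik\omega},\qquad\nu^k=-\frac{\beta\varepsilon z^k}{1-(1-\theta)e^{-\mathrm i\omega}},\qquad y^k=0,\qquad p^k=0.$$
These sequences satisfy the $y$-update and the multiplier update. They satisfy the $z$-update, with a unique minimizer, provided that
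$$Z=\delta-l_g-\frac{\beta\varepsilon^2(1-\theta)}{1-(1-\theta)e^{-\mathrm i\omega}}$$
has argument in $(\omega/2,3\omega/2)$. Uniformly for $\theta\le\gamma\varepsilon$, as $\varepsilon\to0$,
$$|1-(1-\theta)e^{-\mathrm i\omega}|^2=\theta^2+4(1-\theta)\sin^2(\omega/2)=(1+o(1))\gamma_1^2\varepsilon^2.$$
Thus $\nu^0$ stays bounded, $\operatorname{Re}Z=\delta-l_g+O(\varepsilon)$, and $\operatorname{Im}Z=(1+o(1))\beta\omega/\gamma_1^2$. It follows that
$$\arg Z=(1+o(1))\frac{\gamma_*^2}{\gamma_1^2}\cdot\frac\omega2,$$
which lies in the required interval because $1<\gamma_*^2/\gamma_1^2<3$.

(ii) Let $g=h(z)+(y-1)^2/2$, where
$$h(z)=\begin{cases}\frac14-\frac12|z|^2,&|z|\le\frac12,\\[2pt]\frac12(|z|-1)^2,&|z|\ge\frac12.\end{cases}$$
Then $\nabla h(z)=-\alpha(z)z$, with $\alpha(z)=\min\{1,|z|^{-1}-1\}\in(-1,1]$ and $\alpha(0)=1$. This gradient is $1$-Lipschitz. The $z$-update is
$$(\delta+\beta\varepsilon^2)z^{k+1}=(\delta+\alpha(z^k))z^k+\varepsilon(1-\theta)\nu^k.$$
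Hence $W_k=\det[z^k,\nu^k]$ satisfies

$$W_{k+1}=\frac{(1-\theta)(\delta+\alpha(z^k))}{\delta+\beta\varepsilon^2}\,W_k, \tag{19}$$

and the factor is positive. For almost every starting point, $W_0\ne0$.

Suppose that $u^k\to(z^*,y^*)$. The optimality conditions show that the multipliers converge. Their first component tends to $y^*-1$, so $\beta y^*=-\theta(y^*-1)$ and $y^*=\theta/(\beta+\theta)$. The other components satisfy
$$\varepsilon\nu^*=-\alpha(z^*)z^*,\qquad\theta\nu^*=-\beta\varepsilon z^*.$$
Therefore either $z^*=0$ or $\theta\alpha(z^*)=\beta\varepsilon^2$.

If $W_0\ne0$, boundedness of $W_k$ forces the limit of the factor in (19) to be at most one. In the two cases this means, respectively,
$$\theta\ge\frac{1-\beta\varepsilon^2}{\delta+1}\qquad\text{or}\qquad\delta\theta^2\ge\beta\varepsilon^2(1-2\theta).$$
Both inequalities fail for small $\varepsilon$ when $\theta\le\gamma\varepsilon$ and $\gamma^2<\beta/\delta$. □

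## 5. Conclusions

When the last matrix lacks full row rank, noise in the constraints can lead LBADMM far from the critical points of the exact problem. Under Assumption 1 and with a known small noise bound, early stopping gives the sharp worst-case accuracy $\varepsilon^{2/3}$, which improves to $\varepsilon$ for each definable problem. Damping of order $\varepsilon$ gives accuracy $O(\varepsilon)$ without early stopping, and convergence for definable problems. Under (18), the critical damping is asymptotically $\varepsilon\sqrt{2\beta/(\delta-l_g)}$. When (18) fails, our results determine its order but leave the exact constant open.
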